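# A Cubic Law for Long Cascades in High-Dimensional Linear Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Lee and Oh showed that the regret of contextual cascading bandits falls exponentially in the cascade length $K$ when every item has a click probability bounded away from zero. Under that condition, even an arbitrary long list is almost always clicked. We study what a long cascade achieves when good items must be found among items that are rarely clicked.

We work in the $d$-dimensional linear click model, with any finite number of items and adaptively chosen features. We assume that each of $T\ge d^2$ rounds offers some list with average click probability at least $1/4$. For $C\log(dKT)\le K\le d^{1/3}$, we prove that the minimax regret is $\tilde\Theta(d^2/K^3)$. It thus depends on the horizon only through logarithms, and it decays as the cube of the cascade length. The decay stays polynomial until $K$ is of order $d$, although our bounds do not match in that range. For $K\ge Cd\log T$, the minimax regret is $e^{-\Theta(K/d)}$. The upper bound rests on a Gaussian inequality that exploits the nonnegativity of click probabilities. The policy attaining it comes from minimax duality and is not computationally efficient.

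## 1 Introduction

In a cascading bandit [8], an agent shows a list of $K$ items, and a user examines them in order until the first click. The agent fails when nothing is clicked. In the linear contextual version [9], click probabilities are linear in $d$-dimensional features.

The dependence of the regret on $K$ has been sharpened repeatedly. Vial et al. [16] obtained $\tilde{\mathcal O}(\sqrt{d^2T+dTK})$, and Liu et al. [10] obtained $\tilde{\mathcal O}(d\sqrt T)$. Choi, Lee and Oh [5] then showed that length can help. For the linear model they proved the bound $\tilde{\mathcal O}(\min\{K\bar p^{K-1},1\}d\sqrt T)$, where $\bar p$ is an upper bound on the no-click probability of every item.

This improvement is governed by the *worst* item. One item with click probability $1/K$ removes it, however good the other items are. We therefore ask:

*How much does a long cascade help when good lists exist but have to be learned?*

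**Table 1.** Regret in the linear model. Our rows assume that every round offers a list with average click probability at least $1/4$, that $K\ge C\log(dKT)$, and that $T\ge d^2$. They allow adaptive features and any finite number of items.

| Paper | Range | Bound |
|---|---|---|
| Vial et al. [16] | | $\tilde{\mathcal O}(\sqrt{d^2T+dTK})$ |
| Liu et al. [10] | | $\tilde{\mathcal O}(d\sqrt T)$ |
| Choi et al. [5, Theorem E.4] | | $\tilde{\mathcal O}(\min\{K\bar p^{K-1},1\}d\sqrt T)$ |
| **This work** | $K\le d^{1/3}$ | $\tilde\Theta(d^2/K^3)$ |
| **This work** | $d^{1/3}\le K\le cd$ | $\tilde\Omega(d^2/K^3+d/K)$ and $\tilde{\mathcal O}((d/K)^{3/2})$ |
| **This work** | $K\ge Cd\log T$ | $e^{-\Theta(K/d)}$ |

Call the sum of the click probabilities in a list its *mass*. Our contributions are the following.

- **Upper bound.** One policy, for every $\Lambda\ge128\log(dKT)$ at once, fails in expectation on only $\tilde{\mathcal O}(d^2/\Lambda^3+(d/\Lambda)^{3/2})$ of the rounds that offer a list of mass at least $\Lambda$ (Theorem 5.5). No positive lower bound on click probabilities is needed.
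- **Lower bound.** For $6\le\Lambda\le\min\{K/4,cd\}$, adaptive features and exponentially many items can force regret $\tilde\Omega(\min\{T,d^2/\Lambda^3+d/\Lambda\})$, even if every round offers mass $\Lambda$ (Theorem 5.6).
- **Onset of exponential decay.** Under the assumptions of Table 1, exponential decay begins only once $K$ reaches the order of $d$, and its exponent is of order $K/d$ (Corollary 5.8).
- **Ordinary linear bandits.** With Bernoulli rewards and $\alpha\ge4$, a $1/\alpha$ fraction of the optimal reward can be collected at additive cost $\tilde{\mathcal O}(d^2/\alpha^3+(d/\alpha)^{3/2}+1)$. When $d\ge C\alpha^2\log\alpha$, the first term is necessary up to logarithms (Theorem 5.9).

## 2 Why the Dependence Is Cubic

If every item has no-click probability at most $\bar p$, then every policy has regret at most $T\bar p^K$. Exponential decay at that rate therefore requires no learning. Learning matters when typical items have click probability about $1/K$, so that a typical list fails with constant probability.

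The following heuristic explains the rate in that case. After $n$ rounds, least squares estimates a click probability with standard error about $\sqrt{d/n}/K$. Controlling $e^R$ candidate items at once multiplies the error by $\sqrt R$. Finding an item with constant click probability then takes about $dR/K^2$ rounds. The usual confidence ellipsoid has $R\approx d$, which suggests $d^2/K^2$.

However, a nonnegative function whose maximum is $K$ times its average is highly constrained. The model example is a nonnegative vector supported on $d/K$ coordinates, whose support takes about $d/K$ bits to describe, up to a logarithm. This suggests $R\approx d/K$ and the rate $d^2/K^3$. The main task is to obtain this saving for arbitrary feature sets that change in response to the agent.

## 3 Preliminaries

### 3.1 Notation

We assume $d\ge4$ and $T\ge2$, and write

$$\ell:=\log(dKT),\qquad g(y):=\frac{d^2}{y^3}+\Big(\frac dy\Big)^{3/2}.$$

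The letters $c,C$ denote positive universal constants that may change from line to line. Tildes hide powers of $\ell$, and never hide the number of items. Mutual information is denoted by $I(\cdot\,;\cdot)$.

### 3.2 Problem Setting

There are $N\ge K$ items and an unknown parameter $\theta^*\in\mathbb R^d$. In round $t$, the environment reveals features $X_t=(x_{t,i})_{i\in[N]}$. It may choose them using $\theta^*$, the past interaction and private randomness. This is the adaptive model studied for ordinary linear bandits by Jin [7].

The agent selects an ordered list $C_t$ of $K$ distinct items. Item $i$ attracts the user independently with probability $w_{t,i}=x_{t,i}^\top\theta^*$. The agent observes the position of the first click, or that there was none. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\prod_{i\in C_t}(1-w_{t,i})-\min_{|L|=K}\prod_{i\in L}(1-w_{t,i})\Big].$$

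## 4 Algorithm

We first construct a policy for a known prior over finitely many environments, and then remove the prior by duality. Throughout, $\nu$ is a finitely supported law on the unit ball, with mean $\bar\theta$.

### 4.1 A Multi-Temperature Potential

Let $\epsilon=e^{-3\ell}$. For a temperature $\tau>0$, define

$$\Phi_\tau(\nu)=\min_{\Sigma\succ0}\Big\{2\tau I(\theta;\theta+W)+\log\det(\Sigma/\tau)+\epsilon\tau\operatorname{tr}\Sigma^{-1}\Big\},\tag{1}$$

where $\theta\sim\nu$ and $W\sim\mathcal N(0,\Sigma)$ are independent. Fix a minimizer $\Sigma_\tau$, let $W_\tau\sim\mathcal N(0,\Sigma_\tau)$, and put

$$Y_\tau=\theta+W_\tau,\qquad M_\tau=\mathbb E\operatorname{Cov}(\theta\mid Y_\tau).$$

Thus $Y_\tau$ is a blurred version of the parameter, and information about it is weighted by $\tau$.

**Lemma 4.1.** *The minimum in (1) is attained, and the following hold.*

*(a) $d-3d\ell\le\Phi_\tau(\nu)\le d$.*

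*(b) $\Sigma_\tau=\tau(M_\tau+\epsilon I_d)$.*

*(c) Let $O$ be a finitely valued observation, with $(\theta,O)$ independent of $W_\tau$, and let $\nu_O$ be the posterior. Then $\mathbb E\Phi_\tau(\nu_O)\le\Phi_\tau(\nu)-2\tau I(Y_\tau;O)$.*

Let $\mathcal T$ be the set of powers of two in $[e^{-C_0\ell},e^{C_0\ell}]$, for a universal constant $C_0$ fixed in Appendix B. Set $\Phi=\sum_{\tau\in\mathcal T}\Phi_\tau$. For a click indicator $O_x\sim\mathrm{Bernoulli}(x^\top\theta)$, define

$$\Delta(\nu,x)=\Phi(\nu)-\mathbb E\Phi(\nu_{O_x})\ge0.$$

### 4.2 Greedy-or-Probe Cascades

A position is examined only if all earlier positions receive no click. The agent can therefore condition on that event while it builds the list.

**Algorithm 1** `Greedy-or-Probe`

**Input:** a prior over environments, and the threshold $\mu=4\ell/K$. In each round $t$:

1. Observe $X_t$. Let $\nu$ be the posterior law of $\theta^*$, and let $S=[N]$.
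2. For positions $k=1,\dots,K$:
   - If $\max_{i\in S}x_{t,i}^\top\bar\theta>\mu$, place a maximizer $i$. This is a *greedy* position.
   - Otherwise, place an $i\in S$ maximizing $\Delta(\nu,x_{t,i})$. This is a *probe* position.
   - Remove $i$ from $S$, and update $\nu(\theta)\propto\nu(\theta)(1-x_{t,i}^\top\theta)$. If a click is certain, complete the list arbitrarily.
3. Play the list and record the feedback.

### 4.3 Removing the Prior

After rounding features and parameters, the interaction is a finite zero-sum game. A guarantee for Algorithm 1 under every prior then gives one randomized policy with the same guarantee in every environment.

**Remark 1 (Earlier techniques).** Analyzing bandits through information gain follows Russo and Van Roy [13]. Learning a coarse, rate-distortion target appears in [1, 14], and the passage from Bayesian to minimax bounds appears in [4]. What is specific to our argument is the potential (1), whose optimality condition ties the blur to the nonnegativity of click probabilities.

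## 5 Regret Analysis

### 5.1 Regularity Condition

**Assumption 5.1.** *We have $\|\theta^*\|\le1$. After every history, $\|x_{t,i}\|\le1$ and $x_{t,i}^\top\theta^*\ge0$ for all $i$.*

This assumption is in force throughout. Its last condition only says that click probabilities are probabilities.

**Definition 5.2.** *Let $\Lambda_t=\max_{|L|=K}\sum_{i\in L}w_{t,i}$. Let $F(\Lambda)$ be the number of rounds with $\Lambda_t\ge\Lambda$ and no click. Let $\mathcal E(\Lambda)$ be the class of environments in which $\Lambda_t\ge\Lambda$ always holds, and set*

$$\mathcal R^*(\Lambda)=\sup_N\ \inf_{\text{policy}}\ \sup_{\mathcal E(\Lambda)}\mathcal R(T).$$

On $\mathcal E(\Lambda)$ we have $\mathcal R(T)\le\mathbb EF(\Lambda)$.

### 5.2 Exploration under Nonnegativity

In the next two lemmas, $\mathcal X$ is a finite subset of the unit ball, $\mu\in[e^{-\ell},1]$, and

$$x^\top\theta\ge0\quad\text{and}\quad x^\top\bar\theta\le\mu\qquad\text{for all }x\in\mathcal X,\ \theta\in\operatorname{supp}\nu.\tag{2}$$

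The first lemma bounds the effect of the blur on all items at once, however many there are.

**Lemma 5.3 (Width of the blur).** *Under (2), for every $\tau>0$,*

$$\mathbb E\max_{x\in\mathcal X}x^\top W_\tau\le C\ell^2\tau\mu+\sqrt{\tau\epsilon d}.$$

The second says that if an unrecognized good item is likely to exist, then some probe makes substantial progress.

**Lemma 5.4 (Progress of a probe).** *Under (2), let $\Delta=\max_{x\in\mathcal X}\Delta(\nu,x)$. For every $\alpha\ge2$,*

$$\nu\Big(\max_{x\in\mathcal X}x^\top\theta\ge\alpha\mu\Big)\le C\ell^{10}\,\frac{g(\alpha)}d\Big(\frac\Delta\mu+\frac{\epsilon d}{\mu^2}\Big).$$

**Remark 2 (Comparison to convex geometry).** Lemma 5.3 is an analogue of the $MM^*$ estimate for non-symmetric convex bodies of Bizeul and Klartag [3], which suggested the exponent three. Their comparison theorem concerns log-concave laws, whereas our posteriors are arbitrary. Our proof combines the Gaussian interpolation behind Hu's correlation inequality [6] with a polynomial argument of the kind used for $K$-convexity [11].

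### 5.3 Regret Upper Bound

**Theorem 5.5.** *For all $d,K,N,T$ there is a policy such that, in every environment satisfying Assumption 5.1 and for every $\Lambda\ge128\ell$,*

$$\mathbb EF(\Lambda)\le C\ell^{15}\Big(\frac{d^2}{\Lambda^3}+\Big(\frac d\Lambda\Big)^{3/2}\Big).$$

*In particular, the same bound holds for $\mathcal R^*(\Lambda)$.*

**Discussion of Theorem 5.5.** The policy does not know $\Lambda$, and the bound does not involve $N$. Rounds without a good list may be interleaved arbitrarily. The horizon enters only through $\ell$, even when some items are never clicked. For such environments, the earlier bounds in Table 1 all grow as $\sqrt T$. The proof is in Appendix C.

### 5.4 Regret Lower Bound

**Theorem 5.6.** *If $6\le\Lambda\le\min\{K/4,cd\}$, then*

$$\mathcal R^*(\Lambda)\ge c\min\Big\{T,\ \frac{d^2}{\Lambda^3\log\Lambda}+\frac d\Lambda\Big\}.$$

*This holds even if every click probability is at least $1/K$. For time-invariant features, it holds with $\Lambda^4$ in place of $\Lambda^3$.*

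The hard environment withdraws a feature once the agent has displayed it often. This prevents the agent from solving a small part of the problem and relying on that part afterwards. The proof is in Appendix D.

When the cascade is at least as long as the dimension, the agent can hedge without learning.

**Proposition 5.7.** *If $K\ge d$ and $0<\Lambda\le K/2$, then*

$$e^{-2\Lambda/d}-e^{-\Lambda}\le\mathcal R^*(\Lambda)\le Te^{-\Lambda/(4d)}.$$

Taking $\Lambda=K/4$ in the last three results gives the rows of Table 1.

**Corollary 5.8.** *Suppose $T\ge d^2$ and $K\ge C\ell$.*

1. *If $K\le d^{1/3}$, then $\mathcal R^*(K/4)=\tilde\Theta(d^2/K^3)$.*
2. *If $d^{1/3}\le K\le cd$, then $\mathcal R^*(K/4)$ is $\tilde\Omega(d^2/K^3+d/K)$ and $\tilde{\mathcal O}((d/K)^{3/2})$.*
3. *If $K\ge32d\log T$, then $\mathcal R^*(K/4)=e^{-\Theta(K/d)}$.*

**Remark 3 (Comparison to Choi et al. [5]).** These results are consistent with theirs. The instances of Theorem 5.6 have $\bar p=1-1/K$, for which their linear bound is $\tilde{\mathcal O}(d\sqrt T)$. Their lower bound concerns the logistic model, where their norm assumptions keep all click probabilities away from zero.

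### 5.5 Applicability to Ordinary Linear Bandits

For $K=1$, the model is the linear contextual bandit with Bernoulli rewards. Let $i_t$ be the chosen item, and define

$$\mathcal R_\alpha(T)=\mathbb E\sum_{t=1}^T\Big(\frac1\alpha\max_iw_{t,i}-w_{t,i_t}\Big).$$

**Theorem 5.9.** *Let $K=1$ and $\alpha\ge4$. For all $d,N,T$, some policy has $\mathcal R_\alpha(T)\le C\ell^{12}g(\alpha)+C$ in every environment satisfying Assumption 5.1. If $d\ge C\alpha^2\log\alpha$, then for some $N$ and some $T$ polynomial in $d$, every policy has $\mathcal R_\alpha(T)\ge cd^2/(\alpha^3\log\alpha)$ in some such environment.*

Proposition 5.7 and Theorem 5.9 are proved in Appendix E.

## 6 Conclusion

When good lists exist but poor items are allowed, cascade length reduces worst-case regret polynomially until it reaches the feature dimension. With adaptive features and under the conditions of Corollary 5.8, the rate for $K\le d^{1/3}$ is $d^2/K^3$ up to logarithms. It remains open whether the lower bound of Theorem 5.6 is tight for all $K\le d$, and whether an efficient policy can attain the cubic rate.

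## A The Potential and the Blur

The standard facts used below are collected in Appendix F.

### A.1 Proof of Lemma 4.1

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma/\tau$. The last two terms of (1) equal $\sum_i(\log\sigma_i+\epsilon/\sigma_i)$. This sum is at least $d(1+\log\epsilon)$, and it diverges if some eigenvalue tends to $0$ or $\infty$. The information term is continuous and nonnegative. Hence the minimum is attained, and the lower bound in (a) holds.

For $\Sigma=\tau I_d$, the Gaussian capacity bound gives $2\tau I(\theta;\theta+W)\le\operatorname{tr}\operatorname{Cov}(\theta)\le1$. Thus $\Phi_\tau\le1+\epsilon d\le d$.

By Lemma F.1, the gradient of the objective with respect to $\Sigma^{-1}$ at the minimizer is $\tau M_\tau-\Sigma_\tau+\epsilon\tau I_d$. It vanishes, which proves (b).

For (c), use $\Sigma_\tau$ as a candidate in the definition of every $\Phi_\tau(\nu_O)$. Since $Y_\tau$ and $O$ are independent given $\theta$, the chain rule gives $I(\theta;Y_\tau\mid O)=I(\theta;Y_\tau)-I(Y_\tau;O)$. ∎

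### A.2 Proof of Lemma 5.3

Drop the subscript $\tau$. Define

$$m(w)=\sum_{\theta'}\nu(\theta')\,\mathbb E[\theta\mid Y=\theta'+w],\qquad B(w)=\sum_{\theta'}\nu(\theta')\operatorname{Cov}(\theta\mid Y=\theta'+w).$$

Then $m(w)\in\operatorname{conv}(\operatorname{supp}\nu)$ and $B(w)\succeq0$. Moreover, $\mathbb Em(W)=\bar\theta$ and $\mathbb EB(W)=M$. Differentiating Bayes' formula shows that the Jacobian of $m$ is $B(w)\Sigma^{-1}$.

For $\kappa>0$, let $\phi(w)=\kappa^{-1}\log\sum_{x\in\mathcal X}e^{\kappa x^\top w}$. This function is convex, and $\nabla\phi(w)\in\operatorname{conv}\mathcal X$. Put $H=\mathbb E\nabla^2\phi(W)$. Let $W^{(s)}$ be a copy of $W$, jointly Gaussian with $W$ and with cross-covariance $s\Sigma$. Consider

$$f(s)=\mathbb E\langle\nabla\phi(W),m(W^{(s)})\rangle.$$

By (2), we have $f(s)\ge0$ and $f(0)=\langle\mathbb E\nabla\phi(W),\bar\theta\rangle\le\mu$. By Lemma F.2,

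$$f'(s)=\mathbb E\operatorname{tr}\big(\nabla^2\phi(W)B(W^{(s)})\big)\ge0,\qquad f'(0)=\operatorname{tr}(HM).$$

Therefore $0\le f\le\mu$ on $[-1/2,0]$.

Both $\nabla\phi$ and $m$ have norm at most one. Lemma F.2 therefore also gives $f(s)=\sum_ka_ks^k$ with $\sum_k|a_k|\le1$. Truncate this series at degree $n=\lceil2\ell\rceil$. On $[-1/2,0]$ the truncation error is at most $2^{-n}\le\mu$, so the resulting polynomial is bounded by $2\mu$ there. Lemma F.3 yields

$$\operatorname{tr}(HM)=a_1\le8n^2\mu.$$

Gaussian integration by parts and $\Sigma\succeq\tau\epsilon I_d$ give

$$\operatorname{tr}H=\mathbb E\langle\nabla\phi(W),\Sigma^{-1}W\rangle\le\sqrt{\operatorname{tr}\Sigma^{-1}}\le\sqrt{d/(\tau\epsilon)}.$$

Integrating by parts again and using Lemma 4.1(b),

$$\mathbb E\langle\nabla\phi(W),W\rangle=\operatorname{tr}(H\Sigma)=\tau\operatorname{tr}(HM)+\tau\epsilon\operatorname{tr}H\le8n^2\tau\mu+\sqrt{\tau\epsilon d}.$$

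Finally, $\langle\nabla\phi(w),w\rangle\ge\max_xx^\top w-\kappa^{-1}\log|\mathcal X|$. Let $\kappa\to\infty$. ∎

## B Proof of Lemma 5.4

We may add $0$ to $\mathcal X$, since this changes neither side of the claim. Set

$$r=\frac\Delta\mu+\frac{\epsilon d}{\mu^2},\qquad\rho=\sqrt{r+r^2},\qquad P=\nu\Big(\max_xx^\top\theta\ge\alpha\mu\Big).$$

It suffices to prove

$$P\le C\ell^{10}d\rho^2/\alpha^3.\tag{3}$$

Indeed, with $A=C\ell^{10}d/\alpha^3$, this gives $P\le\min\{1,Ar+Ar^2\}\le(A+\sqrt A)r$, which implies the lemma. We may assume $\alpha\le1/\mu$ and $\rho^2\le\alpha^3$, since otherwise (3) is trivial.

**Choice of temperatures.** Call a positive quantity *moderate* if its logarithm is at most a universal multiple of $\ell$ in absolute value. Since $r\ge\epsilon$, the quantities $r,\rho,\alpha,\mu$ are moderate. For moderate $y$, write $\tau\asymp y$ for the largest power of two not exceeding $y$. No constant in this appendix depends on $C_0$. We can therefore fix $C_0$ so that every temperature chosen below lies in $\mathcal T$.

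For $u\in\mathcal X-\mathcal X$, define

$$U_u=\frac{u^\top(\theta-\bar\theta)}\mu,\qquad Z_{\tau,u}=\mathbb E[U_u\mid Y_\tau],\qquad v(u)=\frac{u^\top(\operatorname{Cov}(\theta)+\epsilon I_d)u}{\mu^2}.$$

Note that $|U_u|\le2/\mu$ and $v(u)\le8/\mu^2$. The law of total variance and Lemma 4.1(b) give

$$v(u)=\frac{u^\top\Sigma_\tau u}{\tau\mu^2}+\mathbb EZ_{\tau,u}^2.\tag{4}$$

Let $\xi=u^\top W_\tau/\mu$, which is Gaussian with variance at most $\tau v(u)$ by (4). We have $U_u-Z_{\tau,u}=\mathbb E[\xi\mid Y_\tau]-\xi$. By convexity, the moment generating function of this difference at $\lambda$ is at most $e^{2\lambda^2\tau v(u)}$. Hence, for every positive $v\ge v(u)$,

$$\mathbb P(|U_u-Z_{\tau,u}|\ge h)\le2e^{-h^2/(8\tau v)}.\tag{5}$$

**Step 1: Information in a click.** Let $\psi(z)=z^2/(1+|z|)$. For $x\in\mathcal X$, the click probability given $Y_\tau$ is $x^\top\bar\theta+\mu Z_{\tau,x}$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\ge(p-q)^2/(2\max\{p,q\})$. By Lemma 4.1(c) and (2),

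$$\Delta\ge2\tau I(Y_\tau;O_x)\ge\tau\mu\,\mathbb E\psi(Z_{\tau,x}).$$

Since $\psi(a-b)\le4\psi(a)+4\psi(b)$, it follows that

$$\mathbb E\psi(Z_{\tau,u})\le8r/\tau\qquad(u\in\mathcal X-\mathcal X,\ \tau\in\mathcal T).\tag{6}$$

**Step 2: From information to variance.** We claim that for every moderate $v\ge v(u)$ and every $\tau\in\mathcal T$,

$$\mathbb EZ_{\tau,u}^2\le C\Big(\frac r\tau+r\sqrt{\frac{\ell v}\tau}\Big).\tag{7}$$

Fix $h\in[2,2/\mu]$ and choose $\tau'\asymp h^2/(C\ell v)$. For $C$ large enough, (5) shows that $|U_u-Z_{\tau',u}|<h/2$ except with probability at most $rv\mu^3/8$, because that number is moderate. If this inequality holds and $|U_u|\ge h$, then $|Z_{\tau',u}|\ge|U_u|/2\ge1$, so $\psi(Z_{\tau',u})\ge|U_u|/4$. By (6),

$$\mathbb E\big[|U_u|\mathbf 1\{|U_u|\ge h\}\big]\le\frac{32r}{\tau'}+\frac{rv\mu^2}4\le\frac{C\ell rv}{h^2}.$$

The left side vanishes for $h>2/\mu$. Integrating in $h$ gives $\mathbb E(|U_u|-h)_+^2\le C\ell rv/h$ for all $h\ge2$. By Jensen's inequality, the same bound holds with $Z_{\tau,u}$ in place of $U_u$.

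Now combine this with (6) and the pointwise inequality

$$z^2\le(1+2h)\psi(z)+4(|z|-h)_+^2.$$

Taking $h=2+\sqrt{\ell v\tau}$ proves (7).

**Step 3: Small nets of items.** Let $J$ be the least nonnegative integer with $2^J\rho\ge\alpha$, so $J\le C\ell$. Fix $j\in\{0,\dots,J\}$ and take $\tau\asymp2^j\rho$. Since $\epsilon d/\mu^2\le r\le2\tau$, Lemma 5.3 gives $\mathbb E\max_xx^\top W_\tau\le C\ell^2\tau\mu$.

Choose a maximal subset $S_j\subseteq\mathcal X$ that contains $0$ and is $C\ell^2\tau\mu2^{-j}$-separated in the norm $(u^\top\Sigma_\tau u)^{1/2}$. For $C$ large enough, Lemma F.4 gives $\log|S_j|\le4^j/2$. In particular, $S_0=\{0\}$.

Let $\pi_j(x)$ be a nearest point of $S_j$, and put $u=x-\pi_j(x)$. By maximality, the first term in (4) is at most $C\ell^4\rho2^{-j}$. If $v(u)\ge\rho2^{-j}$, then $v(u)$ is moderate. In that case (7) and the arithmetic–geometric mean inequality bound the second term in (4) by $v(u)/2+C\ell\rho^2/\tau$. In either case, for a universal constant $C_1$,

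$$v(x-\pi_j(x))\le v_j:=C_1\ell^4\rho2^{-j}.\tag{8}$$

**Step 4: Chaining.** Write

$$x=\sum_{j<J}\big(\pi_{j+1}(x)-\pi_j(x)\big)+\big(x-\pi_J(x)\big).$$

Let $D_j$, for $j<J$, be the set of $j$-th increments, and let $D_J$ be the set of remainders. Set $\beta=\alpha/(4(J+1))$. If $x^\top\theta\ge\alpha\mu$, then $U_x\ge\alpha-1\ge\alpha/2$. Therefore

$$P\le\sum_{j=0}^J\mathbb P\Big(\max_{u\in D_j}|U_u|\ge2\beta\Big).\tag{9}$$

For $j=J$, we have $v_J\le C\ell^4\rho^2/\alpha$. By Lemma F.5 and Markov's inequality, the corresponding term is at most $dv_J/(4\beta^2)\le C\ell^6d\rho^2/\alpha^3$.

For $j<J$, we have $\log|D_j|\le4^{j+1}$. Since $\sqrt{v(\cdot)}$ is a norm, (8) gives $v(u)\le4v_j$ on $D_j$. Choose a new temperature $\tau\asymp\beta^2/(C\ell4^jv_j)$. By (5) and a union bound,

$$\mathbb P\Big(\max_{u\in D_j}|U_u-Z_{\tau,u}|\ge\beta\Big)\le e^{-6\ell}\le\frac{d\rho^2}{\alpha^3}.$$

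Since $2^j\rho<\alpha$, this temperature satisfies

$$\frac1\tau\le\frac{C\ell^7}\alpha,\qquad\sqrt{\frac{\ell v_j}\tau}\le\frac{C\ell^6\rho}\alpha.$$

As $r\le\min\{\rho,\rho^2\}$, (7) gives $\mathbb EZ_{\tau,u}^2\le C\ell^7\rho^2/\alpha$ on $D_j$. The variable $Z_{\tau,u}$ is linear in $u$, so Lemma F.5 yields

$$\mathbb P\Big(\max_{u\in D_j}|Z_{\tau,u}|\ge\beta\Big)\le C\ell^9d\rho^2/\alpha^3.$$

Summing these bounds in (9) proves (3). ∎

## C Proof of Theorem 5.5

We may assume $\Lambda\le K$, since otherwise $F(\Lambda)=0$. In particular, $g(\Lambda)\ge K^{-2}$.

**1. A known prior.** Fix a prior on finitely many deterministic environments, and run Algorithm 1. Let $16\ell\le\Lambda\le K$ and $\alpha=\Lambda/(8\ell)\ge2$.

Regard each feature array $X_t$ and each examined click indicator as a separate observation. If position $k$ of round $t$ is examined, the law $\nu_{t,k}$ used to fill it is the true posterior at that moment. Every parameter in its support gives nonnegative probabilities to all current items. Thus (2) holds at every probe position, with $\mathcal X$ the features of the unplaced items.

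By Lemma 4.1, no observation increases $\Phi$ in conditional expectation, and the range of $\Phi$ is at most $Cd\ell^2$. Let $\Delta_{t,k}$ be the value attained at a probe. Then

$$\mathbb E\sum_{\text{examined probes}}\Delta_{t,k}\le Cd\ell^2.\tag{10}$$

A round counted by $F(\Lambda)$ falls into at least one of three cases.

- *At least $K/2$ positions are greedy.* Given the agent's observations, such a list receives no click with probability at most $(1-\mu)^{K/2}\le e^{-2\ell}$.
- *The played list has mass at least $\Lambda/2$.* Given the environment and the history, such a list receives no click with probability at most $e^{-\Lambda/2}\le e^{-2\ell}$.
- *Neither holds.* Then more than $K/2$ probes are examined. The list of largest mass has mass at least $\Lambda/2$ outside $C_t$. Hence an item with click probability at least $\Lambda/(2K)=\alpha\mu$ is still unplaced at each of these probes.

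At each examined probe, Lemma 5.4 bounds the conditional probability that such an unplaced item exists. Together with (10), this gives

$$\mathbb EF(\Lambda)\le2Te^{-2\ell}+\frac2K\cdot C\ell^{10}\frac{g(\alpha)}d\Big(\frac{Cd\ell^2}\mu+\frac{TK\epsilon d}{\mu^2}\Big)\le C\ell^{14}g(\Lambda).\tag{11}$$

The last step uses $K\mu=4\ell$, $T\epsilon/\mu^2\le1$, $Te^{-2\ell}\le K^{-2}$ and $g(\alpha)\le(8\ell)^3g(\Lambda)$.

**2. Finite feature and parameter sets.** In this case both players have finitely many deterministic strategies. Let the payoff be the expectation of $\sum_\Lambda F(\Lambda)/g(\Lambda)$, where $\Lambda$ ranges over the powers of two in $[16\ell,K]$.

By (11), every prior has a response with payoff at most $C\ell^{15}$. By the minimax theorem, one randomized policy achieves this against all deterministic environments, and hence against their mixtures. Rounding $\Lambda$ down to a power of two gives

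$$\mathbb EF(\Lambda)\le C\ell^{15}g(\Lambda)\qquad\text{for all }\Lambda\ge32\ell.$$

**3. Arbitrary features.** Let $[y]$ be a nearest point to $y$ in a fixed finite $\epsilon$-net contained in the unit ball. Define

$$\tilde y=\frac{([y],\sqrt{2\epsilon})}{\sqrt{1+2\epsilon}}\in\mathbb R^{d+1}.$$

Then $\|\tilde y\|\le1$. If $w=x^\top\theta^*\ge0$, then $\tilde w=\tilde x^\top\tilde\theta^*$ satisfies $\tilde w\ge w/2$ and $|\tilde w-w|\le4\epsilon$.

Run the policy of Part 2 in dimension $d+1$ on the rounded features. Compare this with the process that uses the same feature rule but draws clicks from $\tilde w$. Once the rule's private randomness is fixed, the latter process is a deterministic environment of the finite game. The two processes can be coupled to agree except with probability $4\epsilon KT$.

Let $\tilde F$ be the count of Definition 5.2 in the rounded process. Rounding retains at least half the mass of every list, so

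$$\mathbb EF(\Lambda)\le\mathbb E\tilde F(\Lambda/2)+4\epsilon KT^2.$$

Since $\log((d+1)KT)\le2\ell$, Part 2 applies when $\Lambda\ge128\ell$. Finally, $4\epsilon KT^2\le4K^{-2}\le4g(\Lambda)$. ∎

## D Proof of Theorem 5.6

### D.1 Adversarial Construction

We start from a standard product family; see [7] for another use of such families. Take integers $s,b$ with $sb\le d-1$, and orthonormal vectors $e_0$ and $e_{j,k}$ for $(j,k)\in[s]\times[b]$. There are $K$ items of each type $u\in[b]^s$, and a hidden $z$ is drawn uniformly from $[b]^s$. Given a set $A\subseteq[s]\times[b]$ of *active* pairs, put

$$x_u=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt s}\sum_{j:(j,u_j)\in A}e_{j,u_j}\Big),\qquad\theta_z=\frac{\sqrt2}K\Big(e_0+\frac{2\Lambda}{\sqrt s}\sum_je_{j,z_j}\Big).$$

With $a=2\Lambda/s$, the click probabilities are

$$x_u^\top\theta_z=\frac1K\Big(1+a\sum_j\mathbf 1\{u_j=z_j,\ (j,z_j)\in A\}\Big)\in\Big[\frac1K,\frac34\Big].\tag{12}$$

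Assumption 5.1 holds because $6\le\Lambda\le K/4$. If at least half of the pairs $(j,z_j)$ are active, then $\Lambda_t\ge\Lambda$, and the optimal list fails with probability at most $e^{-\Lambda}$. All probabilities below include the draw of $z$, unless $z$ is fixed explicitly.

### D.2 The Term $d/\Lambda$

Take $s=1$ and $b=d-1$, with all pairs always active. Couple the interaction with one in which every click probability is $1/K$. While the two agree, each examined item of type $z$ separates them with probability $2\Lambda/K$. Averaging over $z$, they separate within $n$ rounds with probability at most $2\Lambda n/b$.

In the comparison process, each round fails with probability $(1-1/K)^K\ge1/4$. Hence each of the first $\lfloor b/(16\Lambda)\rfloor$ true rounds fails with probability at least $1/8$. Since $e^{-\Lambda}\le e^{-6}$ and $\Lambda\le cd$, the regret is at least $c\min\{T,d/\Lambda\}$.

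### D.3 The Cubic Term

Take

$$b=\lceil2e^9\Lambda\rceil,\qquad s=\lfloor(d-1)/b\rfloor,\qquad p=\log b,\qquad m=\lfloor1/(pa^2)\rfloor.$$

If $pa>1$, then $d\le C\Lambda^2\log\Lambda$, and Section D.2 already proves the theorem. Assume therefore that $pa\le1$, which implies $m\ge1/(2pa^2)$.

All pairs start active. A pair $(j,k)$ is deactivated at the end of the first round in which the cumulative number of listed items with $u_j=k$ reaches $mK$. It is thus listed at most $2mK$ times while active. This rule depends only on the agent's lists.

**Change of measure.** Fix $j$ and all coordinates of $z$ other than $z_j$. Let $P_k$ be the law of the interaction when $z_j=k$. Let $Q$ be the law obtained by deleting the $j$-th summand from (12). This law does not depend on $k$.

At most $2mK$ observations have different conditional laws under $P_k$ and $Q$. For each of them, the click probability changes from some $q\in[1/K,3/4]$ to $q+a/K$. Its likelihood ratio is $1+y$, where

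$$\mathbb E_Qy=0,\qquad|y|\le a\le1/p,\qquad\mathbb E_Qy^2\le4a^2/K,$$

conditionally on the past. Since $(1+y)^p\le1+py+p^2y^2$, the conditional $p$-th moment of this ratio is at most $e^{4p^2a^2/K}$.

Consequently, the $p$-th power of the running likelihood ratio, divided by $e^{4p^2a^2/K}$ at each such observation, is a supermartingale under $Q$. This gives

$$\mathbb E_Q(dP_k/dQ)^p\le e^{8mp^2a^2}\le e^{8p}.$$

For any functions $f_k$ of the history with values in $[0,1]$, Hölder's inequality now yields

$$\frac1b\sum_k\mathbb E_{P_k}f_k\le e^8\Big(\frac1b\sum_k\mathbb E_Qf_k\Big)^{1-1/p}.\tag{13}$$

**The agent's lists have small mass.** Let $f_k$ be the fraction of items in $C_t$ with $u_j=k$. These fractions sum to one. By (13), the expected fraction with $u_j=z_j$ is at most $e^9/b$. By (12), the expected mass of $C_t$ is at most $1+2\Lambda e^9/b\le2$.

We have $1-w\ge e^{-2w}$ on $[0,3/4]$. By Jensen's inequality, every round therefore fails with probability at least $e^{-4}$.

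**A good list remains available.** Let $\gamma=e^{-24}/16$ and $n=\lfloor\gamma mb\rfloor$. Now let $f_k$ indicate that $(j,k)$ is deactivated within $n$ rounds. Then $\sum_kf_k\le n/m\le\gamma b$. By (13), the pair $(j,z_j)$ is deactivated within $n$ rounds with probability at most $e^8\sqrt\gamma$. By Markov's inequality, more than half of these pairs are deactivated with probability at most $2e^8\sqrt\gamma=e^{-4}/2$.

Modify the environment so that it permanently reactivates all pairs as soon as more than half of the pairs $(j,z_j)$ would be inactive. The modified environment belongs to $\mathcal E(\Lambda)$ for every $z$. Each of its first $n$ rounds fails with probability at least $e^{-4}/2$. Its regret, averaged over $z$, is therefore at least $(e^{-4}/2-e^{-6})\min\{T,n\}$. Moreover,

$$mb\ge\frac{bs^2}{8p\Lambda^2}\ge\frac{cd^2}{\Lambda^3\log\Lambda}.$$

If $\gamma mb\ge1$, then $n\ge\gamma mb/2$, which gives the cubic term. Otherwise that term is bounded by a constant and is covered by Section D.2.

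Finally, no pair is deactivated before the end of round $m$. During the first $m$ rounds, the interaction is therefore the same as with all pairs permanently active. This gives regret $c\min\{T,m\}$ for time-invariant features, where $m\ge cd^2/(\Lambda^4\log\Lambda)$. ∎

## E Proofs of the Remaining Results

### E.1 Proof of Proposition 5.7

Every finite subset of $\mathbb R^d$ has a barycentric spanner [2]. This is a subset of at most $d$ vectors that generates every vector of the set with coefficients in $[-1,1]$. Since click probabilities are nonnegative, the mass of a spanner is at least the click probability of any item in the set.

Select a spanner of the unplaced items $\lfloor K/d\rfloor$ times, and complete the list arbitrarily. If the list has mass below $\Lambda/2$, then some unplaced item has click probability at least $\Lambda/(2K)$. Every selected spanner then has at least that mass. In either case the list has mass at least $\Lambda/(4d)$, which proves the upper bound.

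For the lower bound, take $K$ copies of each basis vector and $\theta^*=(\Lambda/K)e_z$, with $z$ uniform in $[d]$. The first list contains $K/d$ copies of $e_z$ in expectation. By Jensen's inequality, it fails with probability at least $(1-\Lambda/K)^{K/d}\ge e^{-2\Lambda/d}$. The optimal list fails with probability at most $e^{-\Lambda}$. ∎

### E.2 Proof of Theorem 5.9

Given a finite prior, let $\mu_t$ be the larger of $e^{-\ell}$ and the highest posterior mean reward. With equal probabilities, play an item of highest posterior mean or an item maximizing $\Delta(\nu,\cdot)$. Let $\Delta_t$ be the latter maximum.

The conditional expected reward is at least $(\mu_t-e^{-\ell})/2$. As in (10), $\mathbb E\sum_t\Delta_t\le Cd\ell^2$. Integrating Lemma 5.4 over ratios in $[\alpha/2,\infty)$ gives

$$\mathbb E_\nu\max_iw_{t,i}\le\frac{\alpha\mu_t}2+C\ell^{10}\frac{\alpha g(\alpha)}d\Big(\Delta_t+\frac{\epsilon d}{\mu_t}\Big).$$

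Divide by $\alpha$ and sum over $t$. The Bayesian value of $\mathcal R_\alpha(T)$ is then at most $C\ell^{12}g(\alpha)+1$. The minimax and rounding arguments of Appendix C remove the prior, at an additional cost of at most $C\epsilon T^2\le C$.

For the lower bound, use the unmodified environment of Section D.3 with $\Lambda=6\alpha$ and with $K'=\lceil4\Lambda\rceil$ in place of $K$. Treat each group of $K'$ consecutive pulls as one round. The proof of (13) still applies, because it does not require the items of a round to be chosen simultaneously. The condition on $d$ ensures that $pa\le1$ and $n\ge cd^2/(\alpha^3\log\alpha)$.

At horizon $T=nK'$, the agent's expected reward is at most $2n$. The expected optimal reward is at least $n\Lambda/2=3\alpha n$. Hence $\mathcal R_\alpha(T)\ge n$ for some $z$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Matrix I-MMSE formula [12]).** *Let $\theta$ be finitely supported, and let $Y=\theta+W$ with independent $W\sim\mathcal N(0,\Sigma)$. Then $I(\theta;Y)$ is differentiable in $\Sigma^{-1}\succ0$, with gradient $\frac12\mathbb E\operatorname{Cov}(\theta\mid Y)$.*

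**Lemma F.2 (Gaussian interpolation and Hermite expansion).** *Let $W,W^{(s)}\sim\mathcal N(0,\Sigma)$ be jointly Gaussian with cross-covariance $s\Sigma$. Let $G_1,G_2:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded Jacobians. For $|s|<1$, the function $f(s)=\mathbb E\langle G_1(W),G_2(W^{(s)})\rangle$ satisfies*

$$f'(s)=\mathbb E\operatorname{tr}\big(DG_1(W)\,\Sigma\,DG_2(W^{(s)})^\top\big).$$

*Moreover, $f(s)=\sum_ka_ks^k$ with $\sum_k|a_k|\le\big(\mathbb E\|G_1(W)\|^2\,\mathbb E\|G_2(W)\|^2\big)^{1/2}$.*

Here $a_k$ is the inner product of the degree-$k$ Hermite components of $G_1$ and $G_2$, and the last bound is the Cauchy–Schwarz inequality.

**Lemma F.3 (Markov's polynomial inequality).** *If a polynomial of degree at most $n$ is bounded in absolute value by $B$ on an interval of length $h$, then its derivative is bounded by $2n^2B/h$ there.*

**Lemma F.4 (Sudakov's inequality; see [15]).** *Let $\mathcal X$ be finite and $W\sim\mathcal N(0,\Sigma)$. If $S\subseteq\mathcal X$ is $\eta$-separated in the norm $(u^\top\Sigma u)^{1/2}$, then $\eta\sqrt{\log|S|}\le C\,\mathbb E\max_{x\in\mathcal X}x^\top W$.*

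**Lemma F.5.** *For a square-integrable random vector $V\in\mathbb R^d$ and a finite set $D\subset\mathbb R^d$,*

$$\mathbb E\max_{u\in D}(u^\top V)^2\le d\max_{u\in D}\mathbb E(u^\top V)^2.$$

*Proof.* Let $S=\mathbb EVV^\top$, with pseudoinverse $S^+$. Almost surely $V$ lies in the range of $S$, so $(u^\top V)^2\le(u^\top Su)(V^\top S^+V)$. Finally, $\mathbb EV^\top S^+V\le d$. ∎

## G Limitations

Our upper and lower bounds do not match for $d^{1/3}\ll K\ll d$. The cubic lower bound uses adaptive features and exponentially many items. For time-invariant features, we only place the coefficient of $d^2$ between $K^{-4}$ and $K^{-3}$, up to logarithms. Theorem 5.5 says nothing about rounds whose best mass is below $128\ell$. Its logarithmic factors are large and have not been optimized, and its policy is an existence result rather than a practical algorithm.
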